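# ROBUST LEARNING FROM CONTAMINATED STREAMING BATCHES: A PATHWISE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proves time-uniform error bounds for a one-pass regression algorithm that learns a central parameter and a batch-specific parameter from a contaminated stream. That proof studies the conditional drift of a clipped score and the associated martingale. We give a simpler proof that needs neither. On a single event, obtained by a union bound over sums of independent variables, no uncontaminated batch is ever clipped. The update is then a projected linear recursion, which a short deterministic argument controls. We keep the algorithm and its tuning constants, improve the constant in the error bound, and drop the restriction $\epsilon\le 1/4$. The companion results on Gaussian location and heterogeneity detection are also recovered.

## 1 INTRODUCTION

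Consider a stream of batches $b=1,2,\dots$, each with $n$ observations governed by a parameter $\boldsymbol\beta^{(b)*}\in\mathbb R^p$. Batch 1 has the central parameter, $\boldsymbol\beta^{(1)*}=\boldsymbol\beta^*$. For $b\ge2$,

$$\boldsymbol\beta^{(b)*}=(1-A_b)\boldsymbol\beta^*+A_b\boldsymbol\theta^{(b)*},\qquad A_b\overset{\rm iid}{\sim}\mathrm{Bernoulli}(\epsilon).\tag{1}$$

The vectors $\boldsymbol\theta^{(b)*}$ are fixed but arbitrary, and the labels $A_b$ are independent of all designs and noise. After every batch, a learner must estimate both $\boldsymbol\beta^*$ and $\boldsymbol\beta^{(b)*}$ without access to earlier observations.

Anonymous (2026), called the *source paper* below, solves this problem with a clipped and projected update for $\boldsymbol\beta^*$ and a thresholding rule for $\boldsymbol\beta^{(b)*}$. Its main result, Theorem 3, bounds both errors in linear regression. The present paper gives a new proof of that theorem. Results 1–4 are numbered as in the source paper, and none of its lemmas is assumed.

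### 1.1 Related work

**Contaminated batches.** The algorithms and the original forms of Results 1–4 belong to the source paper, which builds on the score of Huber (1964) and the firm shrinkage of Gao & Bruce (1997). Its proof is the only earlier one we know. It bounds the clipping bias and the slope of the conditional mean score, derives a contraction for the mixture drift, and carries a martingale through the projection by induction. From its Lemma 7 we retain the idea of multiplying the error at time $b$ by $b$, so that the previous error has a coefficient in $[0,b-1]$.

**Clipped stochastic gradients.** Showing that clipping is inactive with high probability is a familiar device in private regression; see Varshney et al. (2022). Comparing a corrupted clipped gradient with its clean counterpart, at a cost proportional to the clipping level, is also known; see Jiang et al. (2026). We use both ideas.

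**Stochastic approximation.** General time-uniform bounds based on martingale concentration are given by Pham et al. (2025) and Chandak (2026). Controlling a scalar recursion deterministically through partial sums of its noise is much older, as in Lindley (1952) and Derman & Sacks (1959). Our Lemma 5 is in this tradition and is a form of Abel's inequality for sums with monotone weights.

### 1.2 Main contribution

We address the following question.

> *Can the regression guarantee be proved without analyzing the distribution of the clipped score?*

Two observations show that it can.

- **Clean batches are never clipped.** The projection keeps the estimate near $\boldsymbol\beta^*$, so with high probability every clean residual lies below the clipping level. The score is then exactly linear on clean batches, and each contaminated batch adds a bounded error. The filtration, clipping-bias integral, slope estimate and mixture drift of the original proof are no longer needed.
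- **Projection is multiplication by a number in $[0,1]$.** This holds for any interval containing the origin. It implies that the rescaled error, before projection, is a convex combination of sums of consecutive inputs. The noise in these inputs is independent across batches, so no martingale is needed.

The proof of Theorem 3 consists of Appendices B.1, B.2, C.1 and C.2. Beyond the elementary facts in Section 1.3, it cites only the sample-covariance bound that the source paper also uses.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi_J$ for projection onto a closed interval $J$. A real random variable $U$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{tU}\le e^{\tau^2t^2/2}$ for all real $t$. We use three standard facts (Wainwright, 2019, Chapter 2).

1. Such a variable satisfies $\mathbb P(|U|>\tau u)\le2e^{-u^2/2}$ for $u\ge0$.
2. A sum of $k$ independent $\tau$-sub-Gaussian variables is $\tau\sqrt k$-sub-Gaussian.
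3. A centered variable with values in an interval of length $2\tau$ is $\tau$-sub-Gaussian (Hoeffding's lemma).

## 2 A FIRST EXAMPLE: POINT ESTIMATION

Let $p=1$ and suppose that batch $b$ consists of

$$Z_i^{(b)}=\beta^{(b)*}+\xi_i^{(b)},\qquad 1\le i\le n,\tag{2}$$

where all $\xi_i^{(b)}$ are independent $N(0,1)$ variables.

### 2.1 The online algorithm

We describe the method for general $p$, so that it also serves in Section 3. Let $\Psi_c=\Pi_{[-c,c]}$ denote clipping. Firm thresholding is the map

$$\mathbf F_a(\mathbf z)=\begin{cases}\mathbf 0,&\|\mathbf z\|\le a,\\ \min\{1,\;2-2a/\|\mathbf z\|\}\,\mathbf z,&\|\mathbf z\|>a.\end{cases}$$

**Algorithm (Anonymous, 2026).** The inputs are local estimates $\widetilde{\boldsymbol\beta}^{(b)}$, a scale $\nu$, a radius $L$, clipping levels $c_b$ and thresholds $r_b$. Initialize

$$\hat{\mathbf m}^{(1)}=\hat{\boldsymbol\beta}^{(1)}=\widetilde{\boldsymbol\beta}^{(1)},\qquad \mathcal I_j=[\widetilde\beta^{(1)}_j-\nu L,\ \widetilde\beta^{(1)}_j+\nu L].$$

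For $b\ge2$ and $1\le j\le p$, set

$$\hat{\boldsymbol\beta}^{(b)}=\hat{\mathbf m}^{(b-1)}+\mathbf F_{r_b}\big(\widetilde{\boldsymbol\beta}^{(b)}-\hat{\mathbf m}^{(b-1)}\big),\tag{3}$$

$$\hat m_j^{(b)}=\Pi_{\mathcal I_j}\Big(\hat m_j^{(b-1)}+\frac{2\nu}{b}\psi_{b,j}\Big),\qquad \psi_{b,j}=\Psi_{c_b}\bigg(\frac{\widetilde\beta_j^{(b)}-\hat m_j^{(b-1)}}{\nu}\bigg).\tag{4}$$

Algorithm 1 of the source paper takes $\widetilde\beta^{(b)}$ to be the batch mean, with

$$\nu=n^{-1/2},\quad L=\sqrt{2\log(6/\delta)},\quad c_b\equiv c:=1+2L,\quad r_b=\nu\sqrt{2\log(6b^2/\delta)}.\tag{5}$$

Here and below, $\delta\in(0,1)$ is the permitted failure probability.

### 2.2 Theoretical guarantees

The first lemma turns a bound for the central estimate into a bound for the batch estimate.

**Lemma 1 (Firm transfer).** *If $a>0$ and $\|\mathbf y-\boldsymbol\theta\|\le a$, then every $\mathbf m\in\mathbb R^p$ satisfies*

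$$\|\mathbf m+\mathbf F_a(\mathbf y-\mathbf m)-\boldsymbol\theta\|\le\min\{2a,\ \|\mathbf m-\boldsymbol\theta\|\}.$$

**Theorem 2 (Gaussian location).** *Assume (1) and (2), use the tuning (5), and put*

$$\mathcal G_b^2=\frac{52c^2}{n}\Big(\epsilon^2+\frac{\log(3b/\delta)}{b}\Big).$$

*With probability at least $1-\delta$, we have $|\hat m^{(1)}-\beta^*|=|\hat\beta^{(1)}-\beta^*|\le r_1$ and, for all $b\ge2$,*

$$|\hat m^{(b)}-\beta^*|\le\mathcal G_b,\qquad |\hat\beta^{(b)}-\beta^{(b)*}|\le\min\big\{2r_b,\ \mathcal G_{b-1}+|\beta^{(b)*}-\beta^*|\big\}.$$

The source paper has $85$ in place of $52$ and assumes $\epsilon\le1/4$. Appendix B contains the proofs.

## 3 THE LINEAR MODEL

### 3.1 Model and assumptions

For $1\le b\le B$ we observe $\mathbf X^{(b)}\in\mathbb R^{n\times p}$ and

$$\mathbf y^{(b)}=\mathbf X^{(b)}\boldsymbol\beta^{(b)*}+\boldsymbol\xi^{(b)},$$

with parameters generated by (1). The assumptions are those of the source paper.

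**Assumption 1 (Designs).** *We have $\mathbf X^{(b)}\overset d=\mathbf Z^{(b)}(\boldsymbol\Sigma^{(b)})^{1/2}$, where $\boldsymbol\Sigma^{(b)}\succeq\kappa_0\mathbf I_p$ for a fixed $\kappa_0>0$. The entries of the matrices $\mathbf Z^{(b)}$ are i.i.d., centered and $1$-sub-Gaussian, with variance one.*

**Assumption 2 (Noise).** *The variables $\xi_i^{(b)}$ are centered, $\sigma$-sub-Gaussian and mutually independent. They are also independent of the designs and labels.*

### 3.2 The online regression algorithm

Run (3)–(4) with the least-squares estimates $\widetilde{\boldsymbol\beta}^{(b)}=(\mathbf X^{(b)\top}\mathbf X^{(b)})^\dagger\mathbf X^{(b)\top}\mathbf y^{(b)}$. Write $\ell_b=\log(16pb^2/\delta)$ and take

$$\nu=\sigma\sqrt{\frac{2}{n\kappa_0}},\quad L=\sqrt{2\ell_1},\quad c_b=\sqrt{32\ell_b},\quad r_b=\nu\sqrt{3\big(p+\log(16b^2/\delta)\big)}.\tag{6}$$

This is Algorithm 2 of the source paper with the constants chosen in its proof: $C_1=\sqrt2$, $C_2=16$, $C_3=\sqrt3$ and $C_4=4\sqrt2$.

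### 3.3 Joint guarantees and their interpretation

Define

$$\mathcal H_b^2=2048\,\frac{p\sigma^2}{\kappa_0n}\Big(\epsilon^2\ell_b+\frac{\ell_b^2}{b}\Big).$$

**Theorem 3 (Online regression).** *There is an absolute constant $C_6$ with the following property. Let Assumptions 1–2 hold, let $n\ge C_6[p+\log(B/\delta)]$, and use the tuning (6). With probability at least $1-\delta$,*

$$\|\hat{\mathbf m}^{(1)}-\boldsymbol\beta^*\|=\|\hat{\boldsymbol\beta}^{(1)}-\boldsymbol\beta^*\|\le r_1\tag{7}$$

*and, for all $2\le b\le B$,*

$$\|\hat{\mathbf m}^{(b)}-\boldsymbol\beta^*\|\le\mathcal H_b,\tag{8}$$

$$\|\hat{\boldsymbol\beta}^{(b)}-\boldsymbol\beta^{(b)*}\|\le\min\big\{2r_b,\ \mathcal H_{b-1}+\|\boldsymbol\beta^{(b)*}-\boldsymbol\beta^*\|\big\}.\tag{9}$$

Squaring gives the bounds (11)–(13) of the source paper. Its constant $C_5=3392$ becomes $2048$, the constant $C_6$ is unchanged, and its hypothesis $\epsilon\le1/4$ is not used.

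**Remark 1 (Adversarial labels).** Let $N_b=\sum_{k=2}^bA_k$. Squaring inequality (15) of the proof and summing over coordinates gives

$$\|\hat{\mathbf m}^{(b)}-\boldsymbol\beta^*\|^2\le p\nu^2\ell_b\Big(\frac{24}{b}+\frac{1024N_b^2}{b^2}\Big),\qquad 1\le b\le B.$$

That inequality requires only events determined by the designs and noise. This bound therefore holds with probability at least $1-\delta$ even if an adversary chooses all $A_b$ and $\boldsymbol\theta^{(b)*}$, $b\ge2$, after seeing the designs and noise of the entire stream.

The source paper also tests for heterogeneity. It flags batch $b$ when

$$\|\widetilde{\boldsymbol\beta}^{(b)}-\hat{\mathbf m}^{(b-1)}\|>t_b:=r_b+2\nu L\sqrt p.$$

**Corollary 4 (Detection).** *Under the hypotheses of Theorem 3, the following holds with probability at least $1-\delta$ for all $2\le b\le B$. Batch $b$ is not flagged if $\boldsymbol\beta^{(b)*}=\boldsymbol\beta^*$, and it is flagged if $\|\boldsymbol\beta^{(b)*}-\boldsymbol\beta^*\|>2t_b$.*

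Appendix C proves both results.

## 4 CONCLUSION

With the clipping levels in (6), the regression algorithm acts with high probability as a projected running average. Each contaminated batch adds at most $4\nu c_b/b$ to the coordinatewise error bound at time $b$. The main theorem of the source paper then follows from tail bounds for independent sums and a count of the contaminated batches.

## A LIMITATIONS

**Fixed clipping level.** In Theorem 2 the clipping level is constant, so clean batches are occasionally clipped. Our proof of that theorem shortens the treatment of the recursion, but it keeps the source paper's slope argument and a martingale bound. Theorem 3 does not depend on it.

**Rates.** As in the source paper, the contamination term in (8) carries a factor $p$. When $\epsilon$ is of constant order, (8) gives no better rate than the projection alone.

## B PROOFS FOR SECTION 2

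### B.1 The operator inequality

*Proof of Lemma 1.* Put $\mathbf z=\mathbf y-\mathbf m$ and $d=\|\mathbf z\|$. If $d\le a$, the estimate is $\mathbf m$, and $\|\mathbf m-\boldsymbol\theta\|\le2a$.

Otherwise the estimate is $\mathbf m+t\mathbf z$ with $t=\min\{1,2-2a/d\}>0$. Its distance from $\mathbf y$ is $(1-t)d=\max\{0,2a-d\}\le a$, which gives the bound $2a$. Also, $\langle\mathbf z,\mathbf m-\boldsymbol\theta\rangle=\langle\mathbf z,\mathbf y-\boldsymbol\theta\rangle-d^2\le ad-d^2$, so

$$\|\mathbf m+t\mathbf z-\boldsymbol\theta\|^2-\|\mathbf m-\boldsymbol\theta\|^2\le td^2\,(t-2+2a/d)\le0.\qquad\square$$

### B.2 A deterministic scalar recursion

**Lemma 5.** *Let $J$ be a closed interval containing $0$. Suppose that real numbers satisfy*

$$x_b=\Pi_J\Big(\frac{\lambda_bx_{b-1}+v_b}{b}\Big),\qquad 0\le\lambda_b\le b-1,\qquad b\ge2.$$

*Then, for every $b\ge2$,*

$$b|x_b|\le\lambda_2|x_1|+\max_{2\le s\le b}|v_s+\dots+v_b|.$$

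*Proof.* Let $S_b=\lambda_bx_{b-1}+v_b$. Since $0\in J$, the point $\Pi_J(z)$ always lies between $0$ and $z$. Thus $bx_b$ lies between $0$ and $S_b$, and so does $\lambda_{b+1}x_b$. Hence $S_{b+1}$ lies between $v_{b+1}$ and $S_b+v_{b+1}$. By induction, $S_b$ is a convex combination of $\lambda_2x_1+v_2+\dots+v_b$ and the sums $v_s+\dots+v_b$ with $3\le s\le b$. The claim follows from $b|x_b|\le|S_b|$. $\square$

### B.3 Proof of Theorem 2

Put $x_b=(\hat m^{(b)}-\beta^*)/\nu$ and $w_b=(\widetilde\beta^{(b)}-\beta^{(b)*})/\nu$. The $w_b$ are independent standard normal variables. Let $\psi_b$ be the score in (4), let $\bar\psi_b$ be its conditional mean given batches $1,\dots,b-1$, and set $D_b=\psi_b-\bar\psi_b$.

**Good event.** Since $|\psi_b|\le c$, successive conditional applications of Hoeffding's lemma show that $D_s+\dots+D_b$ is $c\sqrt b$-sub-Gaussian. Let $h_b=\log(3b/\delta)$. By a union bound, the inequalities

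$$\nu|w_b|\le r_b\quad(b\ge1),\qquad |D_s+\dots+D_b|\le c\sqrt{6bh_b}\quad(2\le s\le b)$$

all hold except with probability at most $\sum_{b\ge1}\big(\frac{\delta}{3b^2}+\frac{2\delta}{27b^2}\big)<\delta$. Assume that they hold. Then $|x_1|=|w_1|\le L$, which is the claim for the first batch. The interval $J=[w_1-L,w_1+L]$ contains $0$ and every $x_b$, so $|x_b|\le2L=c-1$.

**Main proof.** For $w\sim N(0,1)$, let $g(x)=\mathbb E\Psi_c(w-x)$. Symmetry gives $g(0)=0$. For $|x|\le c-1$,

$$1\ge-g'(x)=\mathbb P(|w-x|\le c)\ge\mathbb P(|w|\le1)\ge1/2.$$

Hence $g(x_{b-1})=-q_bx_{b-1}$ with $q_b\in[1/2,1]$. Moreover, $|\psi_b-\Psi_c(w_b-x_{b-1})|\le2cA_b$, and $(w_b,A_b)$ is independent of the earlier batches. So $\bar\psi_b=g(x_{b-1})+e_b$ with $|e_b|\le2c\epsilon$.

The update (4) now has the form in Lemma 5, with $\lambda_b=b-2q_b$ and $v_b=2D_b+2e_b$. Using $L\le c/2$ and $h_b\ge1$, we obtain

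$$|x_b|\le\frac Lb+2c\sqrt{\frac{6h_b}{b}}+4c\epsilon\le c\Big(4\epsilon+6\sqrt{\frac{h_b}{b}}\Big).$$

This also holds for $b=1$. Since $4^2+6^2=52$, Cauchy–Schwarz gives $\nu|x_b|\le\mathcal G_b$. Lemma 1 with $a=r_b$ and the triangle inequality give the bound for $\hat\beta^{(b)}$. $\square$

## C PROOFS FOR THE LINEAR MODEL

### C.1 The design event and the union bound

**Designs.** We use the following case of Vershynin (2010, Theorem 5.39 and Remark 5.40). There are absolute constants $K,\gamma>0$ such that an $n\times p$ matrix $\mathbf Z$ with entries as in Assumption 1 satisfies

$$\mathbb P\big(\|\mathbf Z^\top\mathbf Z/n-\mathbf I_p\|>1/2\big)\le2e^{-\gamma n}\qquad\text{whenever } n\ge Kp.$$

Take $C_6=\max\{K,(\log8)/\gamma\}$. Except with probability at most $2Be^{-\gamma n}\le\delta/4$, every $b\le B$ then satisfies

$$\mathbf X^{(b)\top}\mathbf X^{(b)}\succeq\frac{n\kappa_0}{2}\mathbf I_p=\frac{\sigma^2}{\nu^2}\mathbf I_p.\tag{10}$$

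Fix any designs satisfying (10). This does not change the joint law of the noise and labels.

**Local errors.** The vectors

$$\mathbf W_b:=\frac{\widetilde{\boldsymbol\beta}^{(b)}-\boldsymbol\beta^{(b)*}}{\nu}=\frac1\nu(\mathbf X^{(b)\top}\mathbf X^{(b)})^{-1}\mathbf X^{(b)\top}\boldsymbol\xi^{(b)}$$

are independent and do not involve the labels. For $\mathbf u\in\mathbb R^p$, Assumption 2 and (10) give

$$\mathbb Ee^{\langle\mathbf u,\mathbf W_b\rangle}\le\exp\Big(\frac{\sigma^2}{2\nu^2}\mathbf u^\top(\mathbf X^{(b)\top}\mathbf X^{(b)})^{-1}\mathbf u\Big)\le e^{\|\mathbf u\|^2/2}.$$

In particular, the coordinates $W_{b,1},\dots,W_{b,p}$ are $1$-sub-Gaussian. As in Hsu et al. (2012), averaging over an independent $\mathbf g\sim N(\mathbf 0,\mathbf I_p)$ yields

$$\mathbb Ee^{\|\mathbf W_b\|^2/3}=\mathbb Ee^{\sqrt{2/3}\,\langle\mathbf g,\mathbf W_b\rangle}\le\mathbb Ee^{\|\mathbf g\|^2/3}=3^{p/2}\le e^p.\tag{11}$$

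We treat the labels as one more scalar sequence by setting $W_{1,0}=0$ and $W_{b,0}=2(A_b-\epsilon)$ for $b\ge2$. These variables are independent, and they are $1$-sub-Gaussian by Hoeffding's lemma.

**Good event.** Let $L_b=\sqrt{2\log(16pb^3/\delta)}$. Consider the inequalities

$$\Big|\sum_{k=s}^bW_{k,j}\Big|\le L_b\sqrt{b-s+1}\qquad(0\le j\le p,\ \ 1\le s\le b\le B),\tag{12}$$

$$\|\widetilde{\boldsymbol\beta}^{(b)}-\boldsymbol\beta^{(b)*}\|\le r_b\qquad(1\le b\le B).\tag{13}$$

For a given $b$, there are at most $2pb$ inequalities in (12), and each fails with probability at most $2e^{-L_b^2/2}=\delta/(8pb^3)$. By (11) and Markov's inequality, (13) fails at $b$ with probability at most $\delta/(16b^2)$. Including the design event, the total failure probability is at most

$$\frac\delta4+\sum_{b\ge1}\Big(\frac{\delta}{4b^2}+\frac{\delta}{16b^2}\Big)<\delta.$$

### C.2 Proof of Theorem 3

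Assume (12) and (13). The rest of the argument is deterministic. From the definitions, $L_b$ and $c_b$ increase with $b$, and

$$L_1=L,\qquad L_b\le\sqrt{3\ell_b}\le c_b/3,\qquad c_b\ge9.\tag{14}$$

Fix $1\le j\le p$ and write $w_b=W_{b,j}$ and $x_b=(\hat m_j^{(b)}-\beta_j^*)/\nu$.

**Clean batches are not clipped.** Taking $s=b$ in (12) gives $|w_b|\le L_b$. The rescaled projection interval $J=[w_1-L,w_1+L]$ therefore contains $0$. It also contains every $x_b$, so $|x_b|\le2L$. For $b\ge2$ it follows that

$$|w_b-x_{b-1}|\le3L_b\le c_b.$$

If $A_b=0$, then $\psi_{b,j}=\Psi_{c_b}(w_b-x_{b-1})=w_b-x_{b-1}$. If $A_b=1$, both $\psi_{b,j}$ and $w_b-x_{b-1}$ still lie in $[-c_b,c_b]$. In either case,

$$\psi_{b,j}=w_b-x_{b-1}+e_b,\qquad|e_b|\le2c_bA_b.$$

**The central estimate.** The update (4) becomes

$$x_b=\Pi_J\Big(\frac{(b-2)x_{b-1}+2w_b+2e_b}{b}\Big).$$

Apply Lemma 5 with $\lambda_b=b-2$, so that $\lambda_2=0$. Together with (12), it gives

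$$|x_b|\le\frac{2L_b}{\sqrt b}+\frac{4c_bN_b}{b},\qquad N_b=\sum_{k=2}^bA_k.\tag{15}$$

This also holds for $b=1$, since $x_1=w_1$. The case $j=0$, $s=1$ of (12) gives $N_b\le\epsilon b+L_b\sqrt b/2$. By (14) and $2\cdot\frac{10}{9}\sqrt3<4$,

$$|x_b|\le4c_b\epsilon+\frac{2(1+c_b)L_b}{\sqrt b}\le4c_b\Big(\epsilon+\sqrt{\frac{\ell_b}{b}}\Big).$$

Squaring and summing over the coordinates yields, for every $1\le b\le B$,

$$\|\hat{\mathbf m}^{(b)}-\boldsymbol\beta^*\|^2\le32p\nu^2c_b^2\Big(\epsilon^2+\frac{\ell_b}{b}\Big)=\mathcal H_b^2.$$

This proves (8).

**The batch estimate.** Inequality (7) is (13) at $b=1$. For $b\ge2$, (13) allows us to apply Lemma 1 to (3), giving

$$\|\hat{\boldsymbol\beta}^{(b)}-\boldsymbol\beta^{(b)*}\|\le\min\big\{2r_b,\ \|\hat{\mathbf m}^{(b-1)}-\boldsymbol\beta^{(b)*}\|\big\}.$$

The last norm is at most $\mathcal H_{b-1}+\|\boldsymbol\beta^{(b)*}-\boldsymbol\beta^*\|$, which proves (9). $\square$

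### C.3 Proof of Corollary 4

Work on the same event. The coordinate bounds $|x_{b-1}|\le2L$ give $\|\hat{\mathbf m}^{(b-1)}-\boldsymbol\beta^*\|\le2\nu L\sqrt p$. With (13) and the triangle inequality,

$$\Big|\,\|\widetilde{\boldsymbol\beta}^{(b)}-\hat{\mathbf m}^{(b-1)}\|-\|\boldsymbol\beta^{(b)*}-\boldsymbol\beta^*\|\,\Big|\le t_b.$$

The test statistic is thus at most $t_b$ when $\boldsymbol\beta^{(b)*}=\boldsymbol\beta^*$, and it exceeds $t_b$ when $\|\boldsymbol\beta^{(b)*}-\boldsymbol\beta^*\|>2t_b$. $\square$
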